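# The Exact Cost of a Digit in the Index Algorithm with Local Tuning at Typical Boundary Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how many trials the one-dimensional index algorithm of Sergeyev and Markin spends on each binary digit of a solution at which a constraint is active. The objective function and constraints are only assumed to be Lipschitz. Suppose that the trials converge to such a point, and that the slopes of the objective and of the active constraint there are at least the small parameter ξ of the method. For almost all right-hand sides of the constraints and every reliability parameter r ≥ 2, the cost per digit then has a limit that depends on r alone. The limit is (r² + 3)/(2r + 2) for 2 ≤ r ≤ 2 + √5, and so equals 7/6 for r = 2. For 1 < r < 2, outside a countable set, it is an explicit function of r with a dense set of jumps. Under the same assumptions, with r ≥ 2, we find the exact asymptotic speed-up of local tuning over global estimates of the Lipschitz constants.

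**Key words:** Global optimization, nonlinear constraints, index scheme, local tuning, rate of convergence, normal numbers.

## 1. Introduction

Many methods have been developed for Lipschitz global optimization with multiextremal constraints (see [9]–[14]). We study the family of problems

$$\min\{f(x): x\in[a,b],\ g_j(x)\le t_j,\ 1\le j\le m\},\qquad t\in\mathbb R^m, \tag{1}$$

where $g_1,\dots,g_m$ and $g_{m+1}=f$ satisfy, with unknown constants $K_j$,

$$|g_j(x')-g_j(x'')|\le K_j|x'-x''|,\qquad x',x''\in[a,b]. \tag{2}$$

In the index scheme [13, 14], a *trial* at $x$ checks the constraints in order and stops at the first violated one. The number of that constraint is the *index* $\nu(x)$. If $x$ is feasible, then $\nu(x)=m+1$ and $f(x)$ is evaluated.

Sergeyev and Markin [11] combined this scheme with the local tuning of [8] and gave a sufficient condition for a global solution to be a limit point of the trials. They observed that the scheme spares the user from bringing the functions to a common scale, and their experiments showed an acceleration due to local tuning. The later papers [9, 10, 12] also establish convergence conditions and compare speeds by experiment. Estimates of the density of trials can be found in [14]. For unconstrained Lipschitz optimization there are bounds on the number of trials in terms of the given function [2, 4, 6] (see also [15]). At a sharp minimum such bounds give the order $\log(1/\varepsilon)$ but do not determine its coefficient. To our knowledge, no exact rate is known for an index algorithm.

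In this paper we ask what a digit of a boundary solution costs, and which features of the problem the cost depends on. Suppose that the trials converge to a feasible point $x^*$ where a constraint $g$ is active, and that $|f'(x^*)|$ and $|g'(x^*)|$ are at least the parameter $\xi$ of the method. For almost every $t$ these derivatives exist. We prove that, for almost every $t$ and for $r\ge2$, the algorithm with accuracy $\varepsilon$ stops after

$$(c(r)+o(1))\log_2(1/\varepsilon)$$

trials, where

$$c(r)=\frac{r^2+3}{2(r+1)}\quad(2\le r\le2+\sqrt5),\qquad c(r)=\frac r2+O(\ln r)\quad(r\to\infty).$$

Neither the functions, nor their scales, nor the number and order of the constraints enter $c(r)$. With the value $r=2$ used in [11], six binary digits cost seven trials. The exceptional set of $t$ cannot be removed: for $r=2$, every cost between $1$ and $3/2$ occurs in a linear problem.

The idea of rescaling the search interval and averaging over the resulting dynamical system comes from the work of Pronzato, Wynn and Zhigljavsky on line search [7]. A related approach to randomized search is taken in [1]. A global method, however, keeps every discarded interval and may return to it. Counting these returns is the main task below.

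Section 2 describes the algorithms. The rate is established in Section 3. Section 4 studies its dependence on the parameters and compares local tuning with global estimates. Section 5 contains conclusions.

## 2. Description of the Algorithms

The parameters are $r>1$ and $\xi>0$. The first trials are $x^0=a$ and $x^1=b$. At iteration $k\ge1$ the algorithm of [11], which we call LT, chooses $x^{k+1}$ as follows.

**Step 1.** Order the trial points as $a=x_0<\dots<x_k=b$ and put $\Delta_i=x_i-x_{i-1}$. The interval $[x_{i-1},x_i]$ is *pure* if its ends have the same index, and *mixed* otherwise. Its *index* is the larger of the indices of its ends.

**Step 2.** Let the *record* $z_k^*$ be the least value of $f$ found so far. Put $z_i=f(x_i)-z_k^*$ if $x_i$ is feasible, and $z_i=g_j(x_i)-t_j$ if $\nu(x_i)=j\le m$.

**Step 3.** Let $\mu_j$ be the largest absolute difference quotient of $g_j$ over pairs of trial points of index $j$, or $0$ if there is no such pair. Let $X_j$ be the largest length of an interval of index $j$.

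**Step 4.** For the $i$-th interval, of index $j$, put

$$M_i=\max\{\lambda_i,\ \mu_j\Delta_i/X_j,\ \xi\}. \tag{3}$$

Here $\lambda_i$ is the largest absolute difference quotient of $g_j$ over those of the intervals $i-1,i,i+1$ that are pure and have index $j$. If there are none, $\lambda_i=0$.

**Step 5.** Let $\zeta_i\ge0$ be the least value of $z$ at an end of index $j$ of this interval. Its characteristic is

$$R(i)=\begin{cases}\dfrac{(rM_i\Delta_i-|z_i-z_{i-1}|)^2}{rM_i\Delta_i}-4\zeta_i&\text{if it is pure},\\[2mm] 2rM_i\Delta_i-4\zeta_i&\text{if it is mixed}.\end{cases} \tag{4}$$

**Step 6.** Select an interval $i$ with the largest characteristic. If it is mixed, $x^{k+1}$ is its midpoint. Otherwise

$$x^{k+1}=\frac{x_{i-1}+x_i}2-\frac{z_i-z_{i-1}}{2rM_i}. \tag{5}$$

Formula (4) is a rearrangement of formula (10) of [11]. We denote by GE the algorithm with global estimates, in which (3) is replaced by

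$$M_i=\max\{\mu_j,\xi\}. \tag{6}$$

Our results allow ties in Step 6 to be broken arbitrarily. They also hold for the *normalized* rule, which maximizes $R(i)/(rM_i)$. Apart from the floor $\xi$ and conventions used early in the search, normalized GE is the index algorithm of [13, 14] without reserves.

We let the algorithms run indefinitely, and denote by $T(\varepsilon)$ the first iteration at which the selected interval is shorter than $\varepsilon$. This is the stopping rule of [11].

## 3. Exact Rate of Convergence

Put $K=\max\{\xi,K_1,\dots,K_{m+1}\}$ and $q_0=(r-1)/(2r)$. We write $R(I)$ for the characteristic of an interval $I$, and omit the subscripts of $\Delta,M,\zeta$.

**LEMMA 1.**

*(a) The lengths of the selected intervals tend to zero. If a limit point of $\{x^k\}$ is not a trial point, intervals containing it are selected infinitely often.*

*(b) After the first feasible trial, the selected interval $I$ and any interval $I'$ present at the same iteration satisfy*

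$$0<R(I)\le2rK\Delta-4\zeta, \tag{7}$$

$$R(I)\ge(\xi/K)R(I'). \tag{8}$$

*In particular, $R\to0$ and $\zeta\to0$ along the selected intervals.*

*(c) No interval can remain undivided and have a record point as an end for all large $k$.*

*Proof.* We have $\xi\le M\le K$, and $|z_i-z_{i-1}|\le M\Delta$ on a pure interval. By (5), each part of a divided interval has relative length between $q_0$ and $1-q_0$. Thus only finitely many intervals longer than a given positive number ever appear. An interval with a limit point in its interior must eventually receive a trial. This proves (a).

An interval with a record point as an end has $\zeta=0$, and hence $R\ge(r-1)^2\xi\Delta/r>0$. Together with (4), this gives (7). Inequality (8) follows under either selection rule from $\xi\le M\le K$. An interval violating (c) would have its characteristic bounded away from zero, contrary to (8). ∎

We call $x^*$ a **simple boundary limit** if:

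- $x^k\to x^*$, and $x^*$ is feasible and is not a trial point;
- exactly one constraint $g=g_j$ is active at $x^*$;
- $\alpha_f=|f'(x^*)|$ and $\alpha_g=|g'(x^*)|$ exist and are positive.

Lemmas 2–4 concern such a limit. Reflecting $[a,b]$ if necessary, assume $g'(x^*)>0$. Near $x^*$, points to the left are feasible and points to the right have index $j$. We call these the sides $f$ and $g$.

Let $\bar\mu_i$ be the limit of the nondecreasing estimate $\mu_i$. Define

$$(\rho_f,\rho_g)=\begin{cases}\left(r\,\dfrac{\max\{\alpha_f,\xi\}}{\alpha_f},\ r\,\dfrac{\max\{\alpha_g,\xi\}}{\alpha_g}\right)&\text{for LT},\\[3mm]\left(r\,\dfrac{\max\{\bar\mu_{m+1},\xi\}}{\alpha_f},\ r\,\dfrac{\max\{\bar\mu_j,\xi\}}{\alpha_g}\right)&\text{for GE}.\end{cases} \tag{9}$$

By Lemma 1(a), the intervals containing $x^*$ eventually form a sequence of mixed intervals $H_n=[u_n,v_n]$, $n\ge0$, of lengths $h_n=2^{-n}h_0$. We call them *brackets*, and we may start the sequence as late as we wish. *Stage $n$* consists of the iterations at which $H_n$ is present. It ends at the iteration $k_n$ at which $H_n$ is selected. Put

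$$e_n=x^*-u_n,\qquad \theta=e_0/h_0=0.b_1b_2\ldots\ \text{(base 2)},\qquad \theta_n=e_n/h_n=0.b_{n+1}b_{n+2}\ldots$$

The number $\theta$ is not dyadic, because $x^*$ is not a trial point.

Let $J_n$ be the half of $H_n$ that does not contain $x^*$. It lies on the side $f$ exactly when $b_{n+1}=1$. Its distance from $x^*$ is $s_nh_{n+1}$, where $s_n=|2\theta_n-1|$. Let $\omega_n\ge0$ be the number of consecutive digits immediately after $b_{n+1}$ that differ from $b_{n+1}$. Then

$$2^{-\omega_n-1}<s_n<2^{-\omega_n}. \tag{10}$$

Let $E_n$ be the number of trials ever made in the interior of $J_n$. The distance of an interval from $x^*$ is denoted by $d$. The letter $C$ denotes constants that may depend on the problem and the run, but not on $n$.

**LEMMA 2.** *If $H_0$ is chosen late enough, then:*

*(a) $f'(x^*)<0$, and $z_k^*-f(x^*)=(\alpha_f+o(1))e_n$ during stage $n$;*

*(b) every interval selected during stage $n$ has $\Delta\ge h_n/C$;*

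*(c) every interval that appears in $H_0$ has $d\le C\Delta$;*

*(d) $E_n\le C(\omega_n+2)$.*

*Proof.* Lemma 1(b), applied to the brackets, gives $f(u_n)-z^*_{k_n}\to0$. Hence $z_k^*$ decreases to $f(x^*)$. It follows that $f(u_n)\ge f(x^*)$ and $f'(x^*)<0$.

No feasible trial point has the value $f(x^*)$, since by Lemma 1(c) it would be a second limit point. Every neighborhood of $x^*$ contains all but finitely many trials, so the record points tend to $x^*$. At a late stage $n$, a record point $y$ therefore satisfies

$$y\le u_n,\qquad f(y)\le f(u_n),\qquad f(y)-f(x^*)=(\alpha_f+o(1))(x^*-y).$$

The same expansion holds at $u_n$, and (a) follows.

By (a), the bracket has $\zeta=o(h_n)$, so $R(H_n)\ge r\xi h_n$. Now (7) and (8) give (b).

Let a pure interval in $H_0$ be selected during stage $n$. By (7), $\zeta\le rK\Delta/2$. On the side $g$ we have $\zeta\ge\alpha_gd/2$, and on the side $f$ we have $\zeta\ge\alpha_fd/2-Kh_n$. Using (b), we obtain $d\le C\Delta$ in both cases. The two parts of this interval have lengths at least $q_0\Delta$ and distances at most $d+\Delta$, so they satisfy (c). The only other intervals appearing in $H_0$ are the $H_n$ and the $J_n$, for which $d<\Delta$.

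By (c), the integral of $1/|x-x^*|$ over each interval appearing in $J_n$ is at least $\ln(1+1/C)$. Over $J_n$ it equals $\ln(1+1/s_n)$. With (10), this proves (d). ∎

For $\rho>1$ put

$$q=q(\rho)=\frac{\rho-1}{2\rho},\qquad p=1-q,\qquad \beta=\beta(\rho)=\frac{(\rho-1)^2}{4\rho}=\rho q^2.$$

**LEMMA 3.** *We have $\rho_f,\rho_g\ge r$. As $n\to\infty$, uniformly over the stages $n'\ge n$ and the pure intervals $I\subset H_n$ present at stage $n'$,*

$$R(H_{n'})=4\alpha_f(\rho_f/2+o(1))h_{n'}, \tag{11}$$

$$R(I)=4\alpha_g\big(\beta(\rho_g)\Delta-d+o(\Delta)\big)\quad\text{on the side }g, \tag{12}$$

$$R(I)=4\alpha_f\big(\beta(\rho_f)\Delta-d+e_{n'}+o(\Delta)\big)\quad\text{on the side }f. \tag{13}$$

*In (11) and (13), $rM\to\rho_f\alpha_f$; in (12), $rM\to\rho_g\alpha_g$. If $I$ is divided, its part nearer to $x^*$ has length $(q(\rho)+o(1))\Delta$, where $\rho$ is the parameter of its side.*

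*Proof.* By differentiability at the single point $x^*$, the increment of $f$ over $I$ is $f'(x^*)\Delta+o(d+\Delta)$, and likewise for $g$. Lemma 2(c) makes the error $o(\Delta)$. Thus the difference quotients over these intervals tend to the derivatives at $x^*$. In particular, $\bar\mu_{m+1}\ge\alpha_f$ and $\bar\mu_j\ge\alpha_g$. This gives the assertions about $\rho$ and $M$ for GE.

Consider LT. Since $u_n$ and $v_n$ approach $x^*$ without reaching it, the neighbors of an interval in $H_n$ lie in some $H_{n^*}$ with $n^*\to\infty$. The left neighbor of a late bracket is pure and feasible. Hence $\lambda\to\alpha_f$ for the brackets and on the side $f$, and $\lambda\to\alpha_g$ on the side $g$.

Each side contains some $J_i$, which receives only finitely many trials. Therefore $X_j$ and $X_{m+1}$ are bounded away from zero, and the middle term of (3) tends to zero. This gives the limits of $M$ for LT.

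Finally, $\zeta=\alpha_gd+o(\Delta)$ on the side $g$. On the side $f$, Lemma 2(a) and the inequalities $e_{n'}\le d\le C\Delta$ give $\zeta=\alpha_f(d-e_{n'})+o(\Delta)$. For the bracket, $\zeta=o(h_{n'})$. Substitution in (4) and (5) completes the proof. ∎

Let us describe the limiting subdivision of a discarded half. To each finite word $w$ in the letters $0,1$ attach an interval $I_w=[y_w,y_w+L_w]$. The empty word corresponds to $[0,1]$. The intervals $I_{w0}$ and $I_{w1}$ are the left and right parts of $I_w$, of lengths $qL_w$ and $pL_w$. Define the *thresholds* and their counting function by

$$\tau_w=\beta L_w-y_w,\qquad N_\rho(s)=\#\{w:\tau_w>s\}\quad(s>0).$$

The threshold decreases when a word is extended. Also $\tau_w\le\beta p^{|w|}$, so $N_\rho(s)$ is finite. Put

$$W_{\rho,l}(s)=2^{-l}\big(\lfloor2^ls\rfloor+\rho/2\big),\qquad W_\rho(s)=\inf_{l\ge0}W_{\rho,l}(s), \tag{14}$$

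$$A(\rho)=\int_0^1N_\rho(s)\,ds,\qquad B(\rho)=\int_0^1N_\rho(W_\rho(s))\,ds. \tag{15}$$

The function $W_\rho$ is nondecreasing, and $s/2\le W_\rho(s)\le s$. For $\rho\ge2$ we have $W_\rho(s)=s$, and hence $B(\rho)=A(\rho)$.

Both integrals are finite. Indeed, if $\tau_w>s$, then $L_w/(s+y_w)>1/\beta$. Since $1+q/\beta=p/q$ and $1+1/\beta=(p/q)^2$, the integral of $1/(s+y)$ over each of $I_{w0},I_{w1}$ then exceeds $\ln(p/q)\ge2/\rho$. Dividing all intervals with $\tau_w>s$ and summing over the resulting partition gives

$$N_\rho(s)\le\frac\rho2\ln(1+1/s). \tag{16}$$

We have $\tau_{0w}=q\tau_w$. Moreover, $\tau_1=\beta p-q\le0$ exactly when $\rho\le2+\sqrt5$. In this range the positive thresholds are therefore the numbers $\beta q^i<1$, $i\ge0$, and

$$A(\rho)=\frac\beta p=\frac{(\rho-1)^2}{2(\rho+1)},\qquad1<\rho\le2+\sqrt5. \tag{17}$$

On the side $g$ put $\rho=\rho_g$ and $\sigma(s)=s$. On the side $f$ put $\rho=\rho_f$ and $\sigma(s)=W_\rho(s)$. In both cases let $F(s)=N_\rho(\sigma(s))$. Call $s\in(0,1]$ *regular* if $\sigma$ is continuous at $s$ and $\sigma(s)$ is not a threshold.

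**LEMMA 4.** *Fix a side and a regular $s$. There are a neighborhood $U$ of $s$ in $(0,1]$, on which $F$ is constant, and integers $n_0,l$ with the following property. If $n\ge n_0$, $J_n$ lies on this side and $s_n\in U$, then $E_n=F(s_n)$, and all these trials are made before iteration $k_{n+1+l}$.*

*Proof.* Let $S=\{w:\tau_w>\sigma(s)\}$. Let $S'$ consist of the words outside $S$ whose proper prefixes all belong to $S$. Both sets are finite. Choose $\eta>0$ such that $\tau_w>\sigma(s)+3\eta$ on $S$ and $\tau_w<\sigma(s)-3\eta$ on $S'$. Choose $U$ so that $|\sigma-\sigma(s)|<\eta$ on it. Every word outside $S$ has a prefix in $S'$, so $F=\#S$ on $U$.

Label the intervals appearing in $J_n$ as $J_{n,w}$, with the letter $0$ denoting the part nearer to $x^*$. By Lemma 3, for $w\in S\cup S'$ the interval $J_{n,w}$, if it appears, has

$$\Delta=h_{n+1}(L_w+o(1)),\qquad d=h_{n+1}(s_n+y_w+o(1)).$$

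On the side $g$, formula (12) gives

$$R(J_{n,w})=4\alpha_gh_{n+1}(\tau_w-s_n+o(1)). \tag{18}$$

On the side $f$ we have $s_n=\theta_{n+1}$, so $e_{n+1+l}=h_{n+1}(s_n-2^{-l}\lfloor2^ls_n\rfloor)$. By (11) and (13), during stage $n+1+l$,

$$R(J_{n,w})-R(H_{n+1+l})=4\alpha_fh_{n+1}\big(\tau_w-W_{\rho,l}(s_n)+o(1)\big), \tag{19}$$

uniformly in $l\ge0$. For normalized characteristics the right side of (19) is divided by $\rho_f\alpha_f$, because both values of $rM$ tend to this number.

If $w\in S'$ and $n$ is large, then (18) or (19) is negative at every stage. Hence $J_{n,w}$ is never selected.

We now choose $l$ so that $H_{n+1+l}$ cannot be selected while some $J_{n,w}$ with $w\in S$ is present.

On the side $g$, the value (18) is at least $4\alpha_g\eta h_{n+1}$, whereas $R(H_{n+1+l})\le C2^{-l}h_{n+1}$. By (8), any sufficiently large $l$ will do.

On the side $f$, choose $l$ with $W_{\rho,l}(s)<\sigma(s)+\eta$. By the upper semicontinuity of the floor function, we can shrink $U$ so that $W_{\rho,l}\le W_{\rho,l}(s)$ on it. Then (19) is positive for large $n$.

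Induction on the length of $w$ shows that all $J_{n,w}$ with $w\in S$ appear and are divided before iteration $k_{n+1+l}$. No other interval in $J_n$ is ever divided. ∎

Let $\Sigma$ be the set of $\rho\in(1,2)$ such that $\beta q^i=2^{-l}(i'+\rho/2)$ for some integers $i,i',l\ge0$. Each of these is a nontrivial algebraic equation in $\rho$, since only its left side has a pole at $0$. Thus $\Sigma$ is countable.

A number $\theta$ is *normal* if each block of $l$ binary digits occurs in it with frequency $2^{-l}$. Almost all numbers are normal, and $\theta$ is normal exactly when the sequence $2^n\theta$ is uniformly distributed modulo one [5, Ch. 1, §8].

**THEOREM 1.** *Let LT or GE have a simple boundary limit with $\theta$ normal and $\rho_f\notin\Sigma$. Put*

$$c=1+\tfrac12B(\rho_f)+\tfrac12A(\rho_g). \tag{20}$$

*Then*

$$\lim_{n\to\infty}\frac{k_n}n=\lim_{\varepsilon\to0}\frac{T(\varepsilon)}{\log_2(1/\varepsilon)}=c,\qquad\lim_{k\to\infty}\big(z_k^*-f(x^*)\big)^{1/k}=2^{-1/c}. \tag{21}$$

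*The proportion of trials at which $f$ is evaluated tends to $(1+B(\rho_f))/(2c)$.*

*Proof.* First, almost every $s$ is regular. This is clear when $\sigma(s)=s$, so consider the side $f$ with $\rho<2$. The monotone function $W_\rho$ has at most countably many discontinuities. If $s$ is normal, the fractional part of $2^ls$ exceeds $\rho/2$ for some $l$, and then $W_{\rho,l}(s)<s$. Since $W_{\rho,l}(s)\to s$, the infimum in (14) is attained. As $\rho\notin\Sigma$, its value is not a threshold.

Fix a side. Let $G(n)$ count the trials made before iteration $k_n$ in the interiors of the $J_i$ on this side. By uniform distribution, for each interval $U\subset(0,1]$ the set of $i$ with $J_i$ on this side and $s_i\in U$ has density $|U|/2$.

Given $\eta>0$, cover a compact set of regular values of measure greater than $1-\eta$ by finitely many intervals furnished by Lemma 4. Let $V$ be their union. The restriction of $F$ to $V$ is a step function. By Lemma 4, the $J_i$ with $s_i\in V$ contribute

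$$\frac n2\int_VF(s)\,ds+o(n)$$

to $G(n)$. By Lemma 2(d), for every integer $\Lambda\ge1$ the remaining $J_i$ contribute at most

$$C(\Lambda+2)(\eta+o(1))n+C\sum_{i<n}\max\{\omega_i-\Lambda,0\}.$$

The nonzero $\omega_i$ are the lengths of distinct *runs*, that is, maximal blocks of equal digits. A run of length $\omega>\Lambda$ contains $\omega-\Lambda$ constant blocks of length $\Lambda+1$. Normality implies $\omega_i=o(i)$, so the runs in question lie within the first $n+o(n)$ digits. The last sum is therefore at most $(2^{-\Lambda}+o(1))n$. Letting $n\to\infty$, then $\eta\to0$, and then $\Lambda\to\infty$, we obtain

$$G(n)/n\to\frac12\int_0^1F(s)\,ds.$$

Apart from finitely many, the other trials made before iteration $k_n$ are the midpoints of $H_0,\dots,H_{n-1}$. Of these, $n/2+o(n)$ are feasible. This proves $k_n/n\to c$. Since $k_{n+1}/k_n\to1$, it also proves the assertion about evaluations of $f$.

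Let $n$ be the first number with $h_n<\varepsilon$. By Lemma 2(b), for small $\varepsilon$ we have $k_{n-n_1}<T(\varepsilon)\le k_n$ with a fixed $n_1$. This gives the second limit in (21). Finally, $\omega_i=o(i)$ implies $\log_2e_n=-n+o(n)$, and Lemma 2(a) gives the third. ∎

The first bracket depends on the whole preceding search, and hence on $t$. Nevertheless, the position of $x^*$ in it is almost always normal.

**THEOREM 2.** *Fix functions satisfying (2) and parameters $r>1$, $\xi>0$. There is a set $Z\subset\mathbb R^m$ of measure zero such that the following holds for $t\notin Z$, for both LT and GE.*

*Let $x^*$ be a feasible point of (1) at which some constraint is active. Then exactly one constraint is active, its derivative at $x^*$ exists and is nonzero, and $f'(x^*)$ exists. Suppose that $f'(x^*)\ne0$ and that either*

*(i) $x^k\to x^*$, or*

*(ii) $x^*$ is the only global solution of (1) and is a limit point of $\{x^k\}$.*

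*Then $x^*$ is a simple boundary limit and $\theta$ is normal. Thus Theorem 1 applies whenever $\rho_f\notin\Sigma$, and in particular whenever $r\ge2$.*

*Proof.* Let $D$ be the set of all points that can occur as trial points, for any $t$ and any variant of the algorithms. Once $x^0,\dots,x^k$ and their indices are given, the numbers $M_i$ and the possible new points do not depend on $t$. Indeed, (3), (5) and (6) involve only differences of values of the same function. There are $k$ choices for the next interval and $m+1$ choices for the next index. By induction on $k$, the set $D$ is countable.

Let $Y$ consist of $D$, the points where some $g_j$, $1\le j\le m+1$, is not differentiable, and the points $u+\vartheta(v-u)$ with $u,v\in D$ and $\vartheta\in[0,1]$ not normal. Then $Y$ has measure zero. Put $Y_j=Y\cup\{x:g_j'(x)=0\}$. The area formula for Lipschitz functions [3, §3.3] gives

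$$|g_j(Y_j)|\le\int_{Y_j}|g_j'|=0.$$

Let $Z$ consist of those $t$ for which $t_j\in g_j(Y_j)$ for some $j\le m$, or for which $(t_i,t_j)$ lies on the curve $x\mapsto(g_i(x),g_j(x))$ for some $i\ne j$. A Lipschitz curve has planar measure zero, so $Z$ has measure zero.

Let $t\notin Z$. Any point $x$ with $g_j(x)=t_j$ lies outside $Y$, has $g_j'(x)\ne0$, and satisfies no other constraint with equality. This proves the first assertion. Since the ends of $H_0$ belong to $D$, it also proves the theorem in case (i).

It remains to show that (ii) implies (i). By Lemma 1(a), feasible trial points approach $x^*$, so $z_k^*\to f(x^*)$. Let $\bar x$ be any limit point. Take selected intervals shrinking to $\bar x$, all of the same index $j$. By Lemma 1(b), they have ends of index $j$ at which $z\to0$.

If $j=m+1$, then $\bar x$ is feasible and $f(\bar x)=f(x^*)$. Hence $\bar x=x^*$.

If $j\le m$, then $g_j(\bar x)=t_j$ and $g_i(\bar x)\le t_i$ for $i<j$. Since $t\notin Z$, these inequalities are strict, $\bar x$ is not a trial point, and $g_j-t_j$ changes sign at $\bar x$. The intervals containing $\bar x$ are therefore selected infinitely often and eventually have index greater than $j$. Repeat the argument with a subsequence of these intervals having a common index $j'>j$. The case $j'\le m$ would give a second equality $g_{j'}(\bar x)=t_{j'}$, which is excluded. Thus $j'=m+1$, and again $\bar x=x^*$. ∎

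The requirement in (ii) that $x^*$ be a limit point is the conclusion of the convergence theorem of [11]. Case (i) also covers convergence to a boundary point that is not a global solution.

**COROLLARY 1.** *Under the assumptions of Theorem 2, let $\alpha_f,\alpha_g\ge\xi$ and $r\notin\Sigma$. Then (21) holds for LT with*

$$c=c(r)=1+\tfrac12A(r)+\tfrac12B(r).$$

*For $r\ge2$ we have $c(r)=1+A(r)$, and $f$ is evaluated at asymptotically half of the trials. For $2\le r\le2+\sqrt5$ we have $c(r)=(r^2+3)/(2r+2)$.*

*Proof.* By (9), $\rho_f=\rho_g=r$. Apply Theorem 1 and (17). ∎

For $r=2$ we can also treat every $\theta$ that is not normal.

**THEOREM 3.** *Let LT with $r=2$ have a simple boundary limit with $\alpha_f,\alpha_g\ge\xi$. Then*

$$k_n=n+\sum\left\lfloor\frac{\omega-1}2\right\rfloor+o(n), \tag{22}$$

*where the sum is over the runs of $b_1\ldots b_n$ and $\omega$ is the length of the run. Hence all limit values of $T(\varepsilon)/\log_2(1/\varepsilon)$ lie in $[1,3/2]$. If $\xi\le1$, each number in this interval is the limit for some problem $\min\{-x:x\in[0,1],\ x\le t\}$.*

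*Proof.* Here $\rho_f=\rho_g=2$, $q=1/4$ and $\beta=1/8$. For $i<n$, let $E_i(n)$ count the trials made in the interior of $J_i$ before iteration $k_n$, and put $\omega_i(n)=\min\{\omega_i,n-i-1\}$. The nonzero $\omega_i(n)$ are the lengths of the runs of $b_1\ldots b_n$ other than the first.

We first show that, as $i\to\infty$ and uniformly in $n>i$,

$$E_i(n)=(1/2+o(1))\,\omega_i(n)+O(1). \tag{23}$$

A selected interval in $J_i$ has $d\le(1/8+o(1))\Delta$. On the side $g$ this follows from (7) and (12). On the side $f$ it follows by comparing (13) with (11) and using $e_{n'}<h_{n'}\le C\Delta$. The farther part of a divided interval has $d\ge(1/3+o(1))\Delta$, so it is never selected.

Consequently, at iteration $k_n$ the interval of $J_i$ nearest to $x^*$ has

$$\Delta=h_{i+1}(1/4+o(1))^{E_i(n)},\qquad d=s_ih_{i+1}.$$

Since $H_n$ is selected at this iteration, (8) and Lemma 3 give $\Delta\le C\max\{d,h_n\}$. Conversely, Lemma 2(c), together with Lemma 2(b) applied to the parent interval, gives $\Delta\ge\max\{d,h_n\}/C$. By (10), the ratio $\max\{d,h_n\}/h_{i+1}$ lies between $2^{-\omega_i(n)-1}$ and $2^{-\omega_i(n)}$. Taking logarithms proves (23).

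The positive thresholds are $2^{-3},2^{-5},\ldots$. By (10), on either side $F(s_i)=\lfloor(\omega_i-1)/2\rfloor$ if $\omega_i\ge1$, and $F(s_i)=0$ otherwise.

Fix $\Lambda$. Call $i$ *good* if $\omega_i=0$, or if the run starting at $b_{i+2}$ and the next two runs have lengths at most $\Lambda$. For a good $i$, either $s_i\ge1/2$, or $s_i$ is at distance at least $2^{-3\Lambda-1}$ from zero and from every power of two. These values lie in a compact set of regular points. By Lemma 4, we have $E_i(n)=F(s_i)$ and $\omega_i(n)=\omega_i$ for all but a bounded number of the good $i<n$.

At most $3n/\Lambda+5$ indices $i<n$ are not good. Apply (23) to these indices and to the exceptional good ones. Since $\sum_i\omega_i(n)\le n$ and $k_n=n+\sum_{i<n}E_i(n)+O(1)$, the error in (22) is at most $Cn/\Lambda+o(n)$, with $C$ independent of $\Lambda$. This proves (22). The sum in (22) lies between $0$ and $n/2$, and we pass to $T(\varepsilon)$ as in Theorem 1.

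In the linear problem, let $t\in(0,1)$ be nondyadic. The interval containing $t$ is always mixed, and its left end is the record point. By Lemma 1(c), it is bisected infinitely often, so $z_k^*\to-t$. Lemma 1(b) then gives $x^k\to t$. Thus $t$ is a simple boundary limit, and the digits of $\theta$ are those of $t$ up to a shift.

Given $\chi\in[0,1]$, form the digits of $t$ by writing, for $i=1,2,\ldots$, one run of length $1+\lfloor\chi i\rfloor$ followed by $\lfloor(1-\chi)i\rfloor$ runs of length one. Then (22) gives $k_n/n\to1+\chi/2$. ∎

## 4. Comparison of the Algorithms

By Theorem 1, the limiting costs of LT and GE differ only through the parameters (9). To compare them we need the following properties of $A$ and $B$.

**THEOREM 4.**

*(a) The function $A$ is continuous and strictly increasing on $(1,\infty)$.*

*(b) $A(\rho)=\rho/2+O(\ln\rho)$ as $\rho\to\infty$.*

*(c) The function $B$ is nondecreasing on $(1,\infty)$. For $1<\rho\le2$,*

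$$B(\rho)=\sum_{i\ge2}\ \sup_{l\ge0}\ 2^{-l}\left\lceil\rho\left(2^lq^i-\tfrac12\right)\right\rceil. \tag{24}$$

*It has a jump at every $\rho\in(1,2)$ for which $\log_2q(\rho)$ is rational.*

*Proof.* (a) Put $\psi(x)=\min\{1,\max\{x,0\}\}$. Then $A=\sum_w\psi(\tau_w)$. Each word has the form $0^iw'$, where $w'$ is empty or starts with $1$, and its threshold is $q^i\tau_{w'}$. If $w'$ starts with $1$ and $\tau_{w'}>0$, then $\beta p^{|w'|}>q$. This bounds $|w'|$ locally uniformly in $\rho$. The series therefore converges locally uniformly, and $A$ is continuous.

Now take $q$ as the variable, so that $\rho=1/(1-2q)$. Let $w$ contain $n_0$ zeros and $n_1$ ones. Then $L_w=q^{n_0}p^{n_1}$. The number $y_w$ is a sum of $n_1$ terms $q^{1+i}p^{i'}$ with $i\le n_0$, the first of which has $i'=0$. Hence

$$\frac{dy_w}{dq}\le\frac{1+n_0}q\,y_w.$$

Suppose that $\tau_w>0$. If $n_1\ge1$, then $\beta L_w>q^{1+n_0}$, so $\rho q>p^{-n_1}\ge1+n_1q/p$. Thus $n_1/p<\rho$, which also holds when $n_1=0$. Consequently

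$$\frac d{dq}\ln(\beta L_w)=\frac{2+n_0}q+2\rho-\frac{n_1}p>\frac{1+n_0}q,$$

and $d\tau_w/dq>(1+n_0)\tau_w/q>0$. Every term $\psi(\tau_w)$ is therefore nondecreasing. On any bounded range of $\rho$, the terms $\psi(\beta q^i)$ with large $i$ are strictly increasing.

(b) We compare the subdivision with exact halving. For $\gamma\ge1$ let

$$N^0_\gamma(s)=\#\{(n,i):n\ge0,\ 0\le i<2^n,\ (\gamma-i)2^{-n}>s\}.$$

Since $\psi(2^{-n}x)=2^{-n}\sum_{0\le i'<2^n}\psi(x-i')$, we have

$$\int_0^1N_\gamma^0(s)\,ds=\sum_{h\ge0}\psi(\gamma-h)\sum_{n\ge0}2^{-n}\#\{(i,i'):0\le i,i'<2^n,\ i+i'=h\}.$$

Let $2^l\le h+1<2^{l+1}$. In the inner sum the terms with $n<l$ vanish, the term with $n=l$ is $2-(h+1)2^{-l}$, and those with $n>l$ add up to $(h+1)2^{-l}$. The inner sum is thus $2$, and the integral equals $2\gamma$.

Level $n$ contributes at most $\min\{2^n,\gamma+1\}$ to $N^0_\gamma(s)$, and nothing if $2^n\ge\gamma/s$. Hence $N^0_\gamma(s)=O(\gamma(1+\ln(1/s)))$. By this estimate and (16), for $\gamma=O(\rho)$ the range $s<1/\rho$ contributes $O(\ln\rho)$ to the integrals of both $N^0_\gamma$ and $N_\rho$.

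For $s\ge1/\rho$ only levels $n=O(\ln\rho)$ matter. At such a level, with the intervals numbered from the left starting at zero, the $i$-th has

$$L_w=2^{-n}\big(1+O(\rho^{-1}\ln\rho)\big),\qquad y_w=i2^{-n}\big(1+O(\rho^{-1}\ln\rho)\big).$$

Therefore $N^0_{\gamma_-}\le N_\rho\le N^0_{\gamma_+}$ on $[1/\rho,1]$ for some $\gamma_\pm=\beta+O(\ln\rho)$. It follows that $A=2\beta+O(\ln\rho)=\rho/2+O(\ln\rho)$.

(c) For $\rho\le2$ the positive thresholds are $\tau=\rho q^i\le1/8$, $i\ge2$. The inequality $W_{\rho,l}(s)<\tau$ is equivalent to $s<2^{-l}\lceil2^l\tau-\rho/2\rceil$, and it implies $s<2\tau<1$. Integration gives (24).

Each ceiling in (24) is zero while $2^lq^i\le1/2$, and afterwards its argument increases with $\rho$. Thus $B$ is nondecreasing on $(1,2]$. On $[2,\infty)$ it equals $A$.

If $\rho<2$ and $\log_2q$ is rational, choose $i\ge2$ and $l\ge0$ with $q^i=2^{-l-1}$. In the $i$-th supremum, the expressions with $l'\le l$ vanish. Those with $l'>l$ are less than

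$$\rho q^i+2^{-l'}(1-\rho/2)\le2^{-l-1}(1+\rho/2)<2^{-l}.$$

For every larger parameter in $(\rho,2]$, this supremum is at least $2^{-l}$. Since the other summands do not decrease, $B$ has a jump at $\rho$. ∎

The function $c(r)$ of Corollary 1 is thus strictly increasing. It is continuous on $[2,\infty)$ and has a dense set of jumps in $(1,2)$.

**COROLLARY 2.** *Let $r\ge2$ and $t\notin Z$. Suppose that LT and GE converge to the same feasible point, at which the constraint $g_j$ is active and $\alpha_f,\alpha_g\ge\xi$. Put $\kappa_f=\bar\mu_{m+1}/\alpha_f$ and $\kappa_g=\bar\mu_j/\alpha_g$, using the estimates produced by GE. Then*

$$\lim_{\varepsilon\to0}\frac{T_{GE}(\varepsilon)}{T_{LT}(\varepsilon)}=\frac{2+A(r\kappa_f)+A(r\kappa_g)}{2+2A(r)}\ge1,$$

*with equality exactly when $\kappa_f=\kappa_g=1$.*

*Proof.* The proof of Lemma 3 shows that $\kappa_f,\kappa_g\ge1$. Apply Theorems 1, 2 and 4(a). ∎

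Table I illustrates Corollary 2. Its entries follow from (17) and Theorem 4(b).

TABLE I. Limiting number of trials per binary digit for $r=2$ and $\kappa_f=\kappa_g=\kappa$.

| $\kappa$ | GE | LT | Speed-up |
|---|---|---|---|
| $1$ | $7/6$ | $7/6$ | $1$ |
| $3/2$ | $3/2$ | $7/6$ | $9/7$ |
| $2$ | $19/10$ | $7/6$ | $57/35$ |
| $\kappa\to\infty$ | $\kappa+O(\ln\kappa)$ | $7/6$ | $6\kappa/7+O(\ln\kappa)$ |

## 5. Conclusions

The exact rate of the index algorithm with local tuning has been found for Lipschitz data and almost all right-hand sides, when the trials converge to a boundary point with slopes at least $\xi$ and $r$ lies outside a countable subset of $(1,2)$. The rate depends on $r$ alone. In this asymptotic sense the scales of the objective function and constraints do not matter. For $r\ge2$ the gain over global estimates has been determined exactly, and for $r=2$ the cost has been expressed through the binary digits of the limit point.

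The results concern the final phase of the search. The cost of locating the right part of the feasible region is absorbed in the error terms and may depend on the scaling. Interior solutions, several limit points, a vanishing derivative of the objective, and the values $\rho_f\in\Sigma$ have not been treated.
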